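# Vanishing resolvent parameters for equilibrium problems, zero point problems and fixed point problems in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteration of Juagwon and Phuengrattana for a common solution of a pseudo-monotone Lipschitz-type equilibrium problem, finitely many monotone inclusions and a nonexpansive fixed point problem in a Hadamard space. Under their assumptions on the problem, which include the existence of a common solution, we prove $\Delta$-convergence without a positive lower bound on the resolvent parameters. These may decay like $n^{-1/4}$, provided that the parameters vary slowly and the weights of the extragradient step are small but not summable. This order is optimal: for every sequence of resolvent parameters that is $o(n^{-1/4})$, we construct a problem in a Hilbert space on which the iteration fails. The same threshold holds for the cyclic proximal point algorithm with two or more operators.

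**Keywords** Equilibrium problem · Zero point problem · Nonexpansive mapping · Vanishing step sizes · Hadamard spaces

**Mathematics Subject Classification** 47H05 · 47H09 · 47J25

## 1 Introduction

Given a nonempty closed convex subset $K$ of a Hadamard space $X$ and a bifunction $f:K\times K\to\mathbb R$, the equilibrium problem of Blum and Oettli (1994) asks for a point of
$$EP(f,K)=\{x\in K: f(x,y)\ge0\text{ for all }y\in K\}.\tag{1.1}$$
The extragradient method of Quoc et al. (2008) for this problem was carried over to Hadamard spaces by Khatibzadeh and Mohebbi (2019) and by Iusem and Mohebbi (2020).

Zeros of a monotone operator $A$ are usually approximated by the proximal point algorithm $x_{n+1}=J^A_{\gamma_n}x_n$. For Hadamard spaces, see Khatibzadeh and Ranjbar (2017) and Chaipunya and Kohsaka (2026). Moharami and Eskandani (2020) combined a product of resolvents with an extragradient step. Juagwon and Phuengrattana (2023) added a nonexpansive mapping $T$ and considered
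$$
\begin{cases}
z_n=J^{A_N}_{\gamma_n^N}\circ\cdots\circ J^{A_1}_{\gamma_n^1}x_n,\\
y_n=\operatorname{argmin}_{y\in K}\{f(z_n,y)+\frac1{2\lambda_n}d(z_n,y)^2\},\\
w_n=\operatorname{argmin}_{y\in K}\{f(y_n,y)+\frac1{2\lambda_n}d(z_n,y)^2\},\\
v_n=\beta_nx_n\oplus(1-\beta_n)Tz_n,\\
x_{n+1}=\alpha_nw_n\oplus(1-\alpha_n)Tv_n.
\end{cases}\tag{1.2}
$$
Their Theorem 3.3 asserts $\Delta$-convergence to a common solution under the following conditions, where $c_1,c_2$ are the Lipschitz-type constants of $f$:

- (C1) $\liminf_n\gamma_n^i>0$ for every $i$;
- (C2) $0<\lambda\le\lambda_n\le\lambda'<\min\{\frac1{2c_1},\frac1{2c_2}\}$;
- (C3) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C4) $\liminf_n\beta_n(1-\beta_n)>0$.

For the proximal point algorithm with one operator in a Hilbert space, Brézis and Lions (1978) showed that (C1) can be weakened to $\sum_n\gamma_n^2=\infty$. Thus $\gamma_n=n^{-p}$ is allowed for $p\le1/2$. For products of resolvents with square summable parameters, Passty (1979) proved weak convergence of averages to a zero of the sum, and Bačák (2014) treated convex functions on locally compact Hadamard spaces. Vanishing parameters have also been studied recently for viscosity iterations in Hilbert spaces (arXiv:2612.09454), which contain an anchoring term. We know of no earlier result that allows vanishing parameters in (1.2), or that identifies the critical decay for convergence of a product of resolvents to a common zero.

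In this paper, we show that the critical exponent is $1/4$. Put
$$\mu_n=\min\{1,\gamma_n^1,\dots,\gamma_n^N\},\qquad
\delta_n=|\beta_n-\beta_{n-1}|+\sum_{i=1}^N\frac{|\gamma_n^i-\gamma_{n-1}^i|}{\gamma_n^i+\gamma_{n-1}^i}\quad(n\ge2).$$
Theorem 3.4 keeps the algorithm, the class of problems, (C2) and (C4), and replaces (C1) and (C3) by

- (D1) $\alpha_n+\delta_n=O(\mu_n^4)$;
- (D3) $\sum_n\alpha_n=\sum_n(1-\alpha_n)=\infty$.

Since $\alpha_n+\delta_n\le N+2$, condition (C1) implies (D1), and clearly (C3) implies (D3). The new conditions also admit $\gamma_n^i=n^{-1/4}$ with $\alpha_n=1/(n+1)$ and constant $\beta_n$. In Section 4 we prove that (D3) is necessary and that the exponent $4$ in (D1) cannot be lowered. In particular, the theorem of Brézis and Lions does not extend to two operators with a common zero.

## 2 Preliminaries

A Hadamard space is a complete geodesic space $(X,d)$ in which
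$$d(z,tx\oplus(1-t)y)^2\le t\,d(z,x)^2+(1-t)d(z,y)^2-t(1-t)d(x,y)^2.\tag{2.1}$$
Here $t\in[0,1]$, and $tx\oplus(1-t)y$ is the point of the geodesic $[x,y]$ at distance $(1-t)d(x,y)$ from $x$. The metric is convex:
$$d(tx\oplus(1-t)y,\,tx'\oplus(1-t)y')\le t\,d(x,x')+(1-t)d(y,y').$$

For a bounded sequence $\{x_n\}$, the function $\limsup_nd(\cdot,x_n)$ has exactly one minimizer, called the asymptotic center. The sequence $\Delta$-converges to $x$ if $x$ is the asymptotic center of each of its subsequences. Bounded sequences have $\Delta$-convergent subsequences, and closed convex sets contain the $\Delta$-limits of their sequences (Kirk and Panyanak 2008; Dhompongsa and Panyanak 2008).

**Lemma 2.1** (Ranjbar and Khatibzadeh 2016) *Let $F\subset X$ be nonempty. If $\lim_nd(x_n,q)$ exists for each $q\in F$ and all $\Delta$-cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ $\Delta$-converges to a point of $F$.*

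**Lemma 2.2** (Dhompongsa and Panyanak 2008) *Let $T$ be a nonexpansive self-mapping of a closed convex set. If a bounded sequence $\{x_n\}$ in that set $\Delta$-converges to $x$ and $d(x_n,Tx_n)\to0$, then $x$ lies in the fixed point set $F(T)$.*

If $g$ is proper, convex and lower semicontinuous on $K$ and $\gamma>0$, then $g+\frac1{2\gamma}d(x,\cdot)^2$ has a unique minimizer $z$. A standard consequence of (2.1) is
$$2\gamma\,(g(y)-g(z))\ge d(x,z)^2+d(z,y)^2-d(x,y)^2\qquad(y\in K).\tag{2.2}$$

We use the dual space $X^*$ of Kakavandi and Amini (2010). Its elements $[t\overrightarrow{ab}]$ act on pairs of points by
$$\langle[t\overrightarrow{ab}],\overrightarrow{xy}\rangle=\tfrac t2\big(d(a,y)^2+d(b,x)^2-d(a,x)^2-d(b,y)^2\big).$$
An operator $A:X\rightrightarrows X^*$ is monotone if $\langle x^*,\overrightarrow{yx}\rangle\ge\langle y^*,\overrightarrow{yx}\rangle$ whenever $x^*\in Ax$ and $y^*\in Ay$. Its resolvent is $J^A_\gamma x=\{z:[\gamma^{-1}\overrightarrow{zx}]\in Az\}$. The range condition means that this set is nonempty for all $x\in X$ and $\gamma>0$. In a Hilbert space, the monotone operators with the range condition are the maximal monotone operators, and $\Delta$-convergence is weak convergence.

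**Theorem 2.3** (Khatibzadeh and Ranjbar 2017) *Let $A$ be monotone with the range condition. Then $J_\gamma=J_\gamma^A$ is a single-valued nonexpansive mapping of $X$ into the domain $D(A)$, $F(J_\gamma)=A^{-1}(0)$, and*
$$d(x,J_\gamma x)^2\le d(x,q)^2-d(J_\gamma x,q)^2\qquad(q\in A^{-1}(0)).\tag{2.3}$$

For $\gamma,\gamma'>0$ put
$$\vartheta(\gamma,\gamma')=\frac{|\gamma-\gamma'|}{\gamma+\gamma'}=\tanh\frac{|\log\gamma-\log\gamma'|}2 .$$
This is a metric, because $\tanh$ is increasing and subadditive on $[0,\infty)$. The next estimates are metric versions of familiar Hilbert space facts.

**Lemma 2.4** *Let $A$ be monotone with the range condition. For $x,y\in X$ and $\gamma,\gamma'>0$:*

(i) $d(J_\gamma x,J_{\gamma'}y)\le d(x,y)+4\vartheta(\gamma,\gamma')\big(d(x,J_\gamma x)+d(y,J_{\gamma'}y)\big)$;

(ii) $d(J_\gamma x,J_1J_\gamma x)\le d(x,J_\gamma x)/\gamma$.

*Proof* Let $z=J_\gamma x$, $z'=J_{\gamma'}u$ and $R=d(z,z')$, where $u\in X$. Monotonicity gives
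$$\frac{d(x,z')^2-d(x,z)^2-R^2}{\gamma}+\frac{d(u,z)^2-d(u,z')^2-R^2}{\gamma'}\ge0.\tag{2.4}$$

(i) Write $\vartheta=\vartheta(\gamma,\gamma')$. If $\vartheta>1/2$, the triangle inequality suffices. Otherwise take $u=x$ in (2.4), which yields
$$R^2\le\vartheta\,|d(x,z')^2-d(x,z)^2|\le\vartheta R\,(2d(x,z)+R).$$
Hence $R\le4\vartheta\,d(x,z)$, and (i) follows because $J_{\gamma'}$ is nonexpansive.

(ii) With $u=z$ and $\gamma'=1$, (2.4) gives $2R^2\le2R\,d(x,z)/\gamma$. □

The hypotheses on $f$ are those of Juagwon and Phuengrattana (2023).

**Assumption 2.5** For all $x,y,z\in K$:

- (B1) $f(x,\cdot)$ is convex and lower semicontinuous;
- (B2) $f(\cdot,y)$ is $\Delta$-upper semicontinuous;
- (B3) $f(x,y)+f(y,z)\ge f(x,z)-c_1d(x,y)^2-c_2d(y,z)^2$, with fixed $c_1,c_2>0$;
- (B4) $f(x,y)\ge0$ implies $f(y,x)\le0$.

## 3 Main results

Unless stated otherwise, we work in the following setting.

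**(H)** $K$ is a nonempty closed convex subset of a Hadamard space $X$, and $f$ satisfies Assumption 2.5. The operators $A_1,\dots,A_N$ are monotone with the range condition, and $D(A_N)\subset K$. The mapping $T:K\to K$ is nonexpansive, and
$$\Theta=F(T)\cap EP(f,K)\cap\bigcap_{i=1}^NA_i^{-1}(0)\ne\emptyset .$$
The sequence $\{x_n\}$ is generated by (1.2) from $x_1\in K$, where $\alpha_n,\beta_n\in(0,1)$, $\gamma_n^i>0$, and (C2) and (C4) hold.

Write $z_n^0=x_n$ and $z_n^i=J^{A_i}_{\gamma_n^i}z_n^{i-1}$, so that $z_n^N=z_n$. Put
$$\sigma_n=\sum_{i=1}^Nd(z_n^{i-1},z_n^i),\qquad \rho_n=d(z_n,y_n)+d(y_n,w_n),\qquad\tau_n=d(x_n,Tx_n)+\sigma_n,$$
$$r_i(x)=d(x,J_1^{A_i}x),\qquad \kappa_n=\alpha_n+(1-\alpha_n)(1-\beta_n).$$
Each $r_i$ is $2$-Lipschitz, $\kappa_n\ge1-\beta_n$, and
$$d(w_n,x_n)\le\rho_n+\sigma_n,\qquad d(Tz_n,x_n)\le\tau_n,\qquad d(Tv_n,x_n)\le2\tau_n.\tag{3.1}$$
Fix $x^*\in\Theta$ and let $\ell_n=d(x_n,x^*)^2-d(x_{n+1},x^*)^2$. The letter $C$ denotes positive constants that do not depend on the iteration indices.

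Three lemmas precede the main theorem. Part (i) of the first is the extragradient estimate of Khatibzadeh and Mohebbi (2019).

**Lemma 3.1** *Assume (H). Then:*

(i) *for every $y\in K$,*
$$2\lambda_nf(y_n,y)\ge d(w_n,y)^2-d(z_n,y)^2+(1-2c_1\lambda_n)d(z_n,y_n)^2+(1-2c_2\lambda_n)d(y_n,w_n)^2;$$

(ii) *$0\le d(x_n,x^*)^2-d(z_n,x^*)^2\le C\ell_n$ and $\sigma_n^2+\alpha_n\rho_n^2+(1-\alpha_n)\tau_n^2\le C\ell_n$;*

(iii) *$d(x_{n+1},x_n)^2\le C\ell_n$ and $\mu_n^2r_i(x_n)^2\le C\ell_n$ for every $i$.*

*In particular, $d(x_n,x^*)$ is nonincreasing and $\sum_n\ell_n<\infty$.*

*Proof* (i) By (2.2),
$$2\lambda_n\big(f(y_n,y)-f(y_n,w_n)\big)\ge d(z_n,w_n)^2+d(w_n,y)^2-d(z_n,y)^2,$$
$$2\lambda_n\big(f(z_n,w_n)-f(z_n,y_n)\big)\ge d(z_n,y_n)^2+d(y_n,w_n)^2-d(z_n,w_n)^2.$$
Add these inequalities and apply (B3) to $z_n,y_n,w_n$.

(ii) If $q\in EP(f,K)$, then $f(y_n,q)\le0$ by (B4). By (i) and (C2), there is $a>0$ such that
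$$d(w_n,q)^2\le d(z_n,q)^2-a\rho_n^2.\tag{3.2}$$
Applying (2.1) to $x_{n+1}$ and to $v_n$, we obtain
$$\ell_n\ge\kappa_n\big(d(x_n,x^*)^2-d(z_n,x^*)^2\big)+a\alpha_n\rho_n^2+(1-\alpha_n)\beta_n(1-\beta_n)d(x_n,Tz_n)^2.$$
By (2.3), the first bracket is at least $\sigma_n^2/N$. Now use (C4) and $\tau_n\le d(x_n,Tz_n)+2\sigma_n$.

(iii) By (3.1), $d(x_{n+1},x_n)\le\alpha_n(\rho_n+\sigma_n)+2(1-\alpha_n)\tau_n$. By Lemma 2.4(ii), $r_i(x_n)\le r_i(z_n^i)+2\sigma_n\le3\sigma_n/\mu_n$. Both claims follow from (ii). □

When $\mu_n\to0$, part (iii) only makes $r_i(x_m)$ small at some index $m$ in a window of length about $\mu_n^{-2}$. The next lemma shows that the iterates hardly move within such a window. It compares the sequence with a shift of itself, and takes the place of the monotonicity of the residual used by Brézis and Lions (1978).

**Lemma 3.2** *Assume (H). Let $k,L\ge1$ be integers with $n-L-k\ge2$, and let $W=\{n-L-k,\dots,n\}$. Suppose that $\alpha_m+\delta_m\le\varepsilon$ for $m\in W$, and put $E=\sum_{m\in W}\ell_m$. Then, for $0\le j\le k$,*
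$$d(x_n,x_{n-j})\le C\sqrt E\Big(\frac k{\sqrt L}+\sqrt{\varepsilon L}+k\varepsilon\sqrt L\Big),$$
*where $C$ does not depend on $n,k,L,\varepsilon$.*

*Proof* Let $\delta(m,l)=|\beta_m-\beta_l|+\sum_i\vartheta(\gamma_m^i,\gamma_l^i)$. We first show that, for all $m,l$,
$$d(x_{m+1},x_{l+1})\le d(x_m,x_l)+C\big(\sqrt{\alpha_m}+\sqrt{\alpha_l}+\delta(m,l)\big)\big(\sqrt{\ell_m}+\sqrt{\ell_l}\big).\tag{3.3}$$
If $\max\{\alpha_m,\alpha_l\}>1/2$, this follows from Lemma 3.1(iii) and the triangle inequality.

Otherwise $\tau_m\le C\sqrt{\ell_m}$, and (3.1) gives
$$d(x_{m+1},Tv_m)=\alpha_md(w_m,Tv_m)\le\alpha_m(\rho_m+\sigma_m+2\tau_m)\le C\sqrt{\alpha_m\ell_m}.$$
The same holds with $l$ in place of $m$. Using Lemma 2.4(i) $N$ times, we get
$$d(z_m,z_l)\le d(x_m,x_l)+4\delta(m,l)(\sigma_m+\sigma_l).$$
By convexity of the metric,
$$d(Tv_m,Tv_l)\le d(v_m,v_l)\le\beta_md(x_m,x_l)+(1-\beta_m)d(z_m,z_l)+|\beta_m-\beta_l|\,\tau_l.$$
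These estimates prove (3.3).

Now put $R_m=d(x_m,x_{m-j})$ for $n-L\le m\le n$. By Lemma 3.1(iii), $R_m^2\le Cj\sum_{l=m-j}^{m-1}\ell_l$. Summation gives $\sum_{m=n-L}^{n-1}R_m^2\le Ck^2E$. Hence $R_{m_0}\le Ck\sqrt{E/L}$ for some $m_0\in[n-L,n-1]$.

Since $\vartheta$ is a metric, $\delta(m,m-j)\le k\varepsilon$ for these $m$. Sum (3.3) with $l=m-j$ over $m_0\le m<n$. The Cauchy–Schwarz inequality gives
$$R_n\le R_{m_0}+C(\sqrt\varepsilon+k\varepsilon)\sqrt{LE},$$
which is the assertion. □

**Lemma 3.3** *Assume (H), and let $\nu_n=\mu_n^s$ with $s\in\{1,2\}$. If $\alpha_n+\delta_n=O(\nu_n^2)$ and $\nu_nr_i(x_n)^2\le C\ell_n$ for all $n$, then $r_i(x_n)\to0$.*

*Proof* Choose $M>0$ with $\alpha_n+\delta_n\le M\nu_n^2$ for $n\ge2$, and put $c=1/(64M)$. We claim that
$$\nu_n/2\le\nu_m\le2\nu_n\quad\text{whenever } m\ge1\text{ and }n-c\nu_n^{-2}\le m\le n.\tag{3.4}$$
We use downward induction on $m$, the case $m=n$ being trivial. Let $m<n$ be in this range, so that $\nu_n^2\le c$, and suppose that the bounds hold at all $l$ with $m<l\le n$. For these $l$ we have $\delta_l\le4M\nu_n^2\le1/16$. Since $2\operatorname{artanh}t\le4t$ on $[0,1/2]$,
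$$|\log\nu_l-\log\nu_{l-1}|\le2\max_i|\log\gamma_l^i-\log\gamma_{l-1}^i|\le8\delta_l\le32M\nu_n^2.$$
Therefore $|\log\nu_m-\log\nu_n|\le32Mc=1/2<\log2$. This proves (3.4).

Next, $n-c\nu_n^{-2}\to\infty$. Otherwise this quantity is at most a fixed integer $m\ge1$ along a subsequence. Then $\nu_n\to0$ along it, while (3.4) gives $\nu_m\le2\nu_n$, a contradiction. It follows that
$$E_n:=\sum_{m\ge n-c\nu_n^{-2}}\ell_m\to0.$$

Let $n$ be large, and let $k\ge0$ be the largest integer with $2k^2\le c\nu_n^{-2}$. If $k=0$, then $\nu_n^2>c/2$, so $r_i(x_n)^2\le CE_n$.

If $k\ge1$, then $k\nu_n\ge\sqrt{c/8}$. By (3.4),
$$\frac{\nu_n}2\sum_{j=0}^{k-1}r_i(x_{n-j})^2\le CE_n,$$
so $r_i(x_{n-j})\le C\sqrt{E_n}$ for some $j<k$. Also by (3.4), $\alpha_m+\delta_m\le4M\nu_n^2\le k^{-2}$ for $n-2k^2\le m\le n$. Lemma 3.2 with $L=k^2$ and $\varepsilon=k^{-2}$ gives $d(x_n,x_{n-j})\le C\sqrt{E_n}$. As $r_i$ is $2$-Lipschitz, we obtain $r_i(x_n)\le C\sqrt{E_n}$ in this case too. □

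We can now prove the main theorem.

**Theorem 3.4** *Assume (H), and suppose that*

- (D1) $\alpha_n+\delta_n=O(\mu_n^4)$,
- (D3) $\sum_n\alpha_n=\sum_n(1-\alpha_n)=\infty$.

*Then $\{x_n\}$ is $\Delta$-convergent, and its $\Delta$-limit belongs to $\Theta$.*

*Proof* By Lemma 3.1, $\{x_n\}$ is bounded, $d(x_{n+1},x_n)\to0$, and $\lim_nd(x_n,q)$ exists for every $q\in\Theta$. Lemma 3.3 with $s=2$ gives $r_i(x_n)\to0$ for all $i$. By Lemma 2.2, every $\Delta$-cluster point lies in $Z=\bigcap_iA_i^{-1}(0)$.

Suppose that a subsequence $\{x_{m_k}\}$ $\Delta$-converges to $q$. Then
$$\tau_{m_k}\to0\ \Rightarrow\ q\in F(T),\qquad\qquad \rho_{m_k}\to0\ \Rightarrow\ q\in EP(f,K).\tag{3.5}$$
The first implication is Lemma 2.2. For the second, $d(y_{m_k},x_{m_k})\le\rho_{m_k}+\sigma_{m_k}\to0$, so $\{y_{m_k}\}$ also $\Delta$-converges to $q$. Lemma 3.1(i) gives
$$f(y_n,y)\ge-\frac{\rho_n}{2\lambda}\big(d(w_n,y)+d(z_n,y)\big)\qquad(y\in K),$$
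and (B2) yields $f(q,y)\ge0$.

Now let $\{x_{n_k}\}$ $\Delta$-converge to $p$. By Lemma 2.1 it suffices to show that $p\in\Theta$. After passing to a subsequence, one of two cases occurs.

*Case 1: $\alpha_{n_k}\le1/2$ for all $k$.* Put $(a_n,e_n,e_n')=(\alpha_n,\rho_n,\tau_n)$. By Lemma 3.1(ii) and (3.5), $p\in Z\cap F(T)$. Hence $d(Tv_n,p)\le d(x_n,p)$ and $d(w_n,p)\le d(x_n,p)+\rho_n$.

*Case 2: $\alpha_{n_k}>1/2$ for all $k$.* Put $(a_n,e_n,e_n')=(1-\alpha_n,\tau_n,\rho_n)$. Now $p\in Z\cap EP(f,K)$. By (3.2) and (3.1), $d(w_n,p)\le d(x_n,p)$ and $d(Tv_n,p)\le d(x_n,p)+2\tau_n$.

In both cases $a_{n_k}\le1/2$ and, for all $n$,
$$a_ne_n^2+(1-a_n)(e_n')^2\le C\ell_n,\qquad d(x_{n+1},p)\le d(x_n,p)+2a_ne_n.\tag{3.6}$$
By (D3), there is a least integer $l_k>n_k$ with $\sum_{n=n_k}^{l_k}a_n>1/2$. This sum is at most $3/2$. Let $m_k$ minimize $e_n$ over $n_k\le n\le l_k$. Then $e_{m_k}\to0$ by (3.6).

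Put $m_k'=\min\{m_k,l_k-1\}$. The minimality of $l_k$ gives $a_{m_k'}\le1/2$, so $e'_{m_k'}\to0$. Moreover $d(x_{m_k},x_{m_k'})\to0$. Along a further subsequence, $\{x_{m_k}\}$ and $\{x_{m_k'}\}$ therefore $\Delta$-converge to the same point $q$. By (3.5), $q\in\Theta$.

By (3.6) and the Cauchy–Schwarz inequality, $\sum_{n=n_k}^{l_k}a_ne_n\to0$. Hence $d(x_{m_k},p)\le d(x_{n_k},p)+o(1)$. Since $p$ is the asymptotic center of $\{x_{n_k}\}$ and $d(x_n,q)$ converges,
$$\limsup_kd(x_{m_k},p)\le\limsup_kd(x_{n_k},p)\le\lim_kd(x_{n_k},q)=\lim_kd(x_{m_k},q).$$
The asymptotic center of $\{x_{m_k}\}$ is unique, so $p=q\in\Theta$. □

**Remark 3.5** Theorem 3.4 contains Theorem 3.3 of Juagwon and Phuengrattana (2023). Formula (3.16) of that paper asserts that $\rho_{n_k}\to0$ along an arbitrary $\Delta$-convergent subsequence. When $\alpha_n\to0$, the descent estimate only gives $\sum_n\alpha_n\rho_n^2<\infty$. The passage from $n_k$ to $m_k$ above avoids that step. It is in the spirit of the arguments of Dye and Reich (1992) for unrestricted products.

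Lemma 3.2 also gives rates for the zero point and fixed point residuals at the last iterate.

**Theorem 3.6** *Assume (H), $\alpha_n+\delta_n=O(1/n)$ and $\liminf_nn\mu_n^4>0$. Then*
$$r_i(x_n)=o\big((n\mu_n^4)^{-1/8}\big)\quad(1\le i\le N),\qquad d(x_n,Tx_n)=o(n^{-1/8}).$$

*Proof* Let $(r,\nu_n)$ be either $(r_i,\mu_n^2)$ or $(d(\cdot,T\cdot),1)$. Then $r$ is $2$-Lipschitz, and $\nu_nr(x_n)^2\le C\ell_n$ by Lemma 3.1. As $\delta_n=O(1/n)$, we have $\nu_m\ge\nu_n/C$ for $n/2\le m\le n$ and large $n$.

Put $k=\lceil n^{1/4}\nu_n^{-1/2}\rceil$, so that $k\le C_1\sqrt n$ for a constant $C_1$, and put $L=\lfloor k\sqrt n/(4C_1)\rfloor$. For large $n$ we have $L\ge1$ and $L+k\le n/2$. Choose $j\in\{0,\dots,k-1\}$ minimizing $r(x_{n-j})$. Lemma 3.2 with $\varepsilon=C/n$ gives
$$r(x_n)\le C\Big(\sum_{m\ge n/2}\ell_m\Big)^{1/2}\Big(\frac1{\sqrt{k\nu_n}}+\frac k{\sqrt L}+\sqrt{\frac Ln}+\frac{k\sqrt L}n\Big).$$
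Each of the four terms in the last bracket is $O((n\nu_n^2)^{-1/8})$, and the tail of $\sum_m\ell_m$ tends to zero. □

Omitting $f$ and $T$ leads to the cyclic proximal point algorithm.

**Theorem 3.7** *Let $A_1,\dots,A_N$ be monotone operators on a Hadamard space, with the range condition and a common zero. If $\sum_i\vartheta(\gamma_n^i,\gamma_{n-1}^i)=O(\mu_n^4)$, then every sequence defined by*
$$x_{n+1}=J^{A_N}_{\gamma_n^N}\circ\cdots\circ J^{A_1}_{\gamma_n^1}x_n\tag{3.7}$$
*$\Delta$-converges to a common zero.*

*Proof* This is (1.2) with $K=X$, $f=0$, $T=I$ and $\alpha_n=\beta_n=0$. Here $\rho_n=0$, $\tau_n=\sigma_n$ and $x_{n+1}=z_n$. Thus Lemma 3.1(ii) follows directly from (2.3), and (iii) follows as before. The proofs of Lemmas 3.2 and 3.3 use (C2) and (C4) only through these estimates. Hence $r_i(x_n)\to0$ for every $i$, and Lemmas 2.2 and 2.1 finish the proof. □

For convex minimization, the parameters may decay like $n^{-1/2}$. Let $g$ be proper, convex and lower semicontinuous on $K$, extended by $+\infty$ to $X$. Then $\partial g$ is monotone with the range condition, its zeros are the minimizers of $g$, and its resolvent is the proximal mapping in (2.2) (Kakavandi and Amini 2010; Khatibzadeh and Ranjbar 2017).

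**Corollary 3.8** *Assume (H) with $A_i=\partial g_i$, where each $g_i:K\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. If (D3) holds and $\alpha_n+\delta_n=O(\mu_n^2)$, then $\{x_n\}$ $\Delta$-converges to a point of $\Theta$.*

*Proof* The definition of the proximal mapping gives $r_i(z)^2\le2(g_i(z)-g_i(x^*))$. By (2.2) and Lemma 3.1(ii),
$$\gamma_n^i\,r_i(z_n^i)^2\le d(z_n^{i-1},x^*)^2-d(z_n^i,x^*)^2\le C\ell_n.$$
Since $r_i(x_n)\le r_i(z_n^i)+2\sigma_n$, we get $\mu_nr_i(x_n)^2\le C\ell_n$. Lemma 3.3 with $s=1$ gives $r_i(x_n)\to0$. This is the only consequence of (D1) used in the proof of Theorem 3.4. □

## 4 Examples

In this section we show that (D3) is necessary and that the order $n^{-1/4}$ is optimal. In all examples $K=X$ is a real Hilbert space.

**Example 4.1** Let $X=\mathbb R$, $A_i=0$ and $x_1=1$. If $\sum_n\alpha_n<\infty$, take $T=I$ and $f(x,y)=y^2-x^2$. Then
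$$x_{n+1}=\Big(1-\frac{2\lambda_n\alpha_n}{1+2\lambda_n}\Big)x_n.$$
If $\sum_n(1-\alpha_n)<\infty$, take $T=0$ and $f=0$. Then $x_{n+1}=\alpha_nx_n$. In both cases $\Theta=\{0\}$ and $\lim_nx_n>0$.

The next result requires no regularity of the parameters.

**Theorem 4.2** *Let $\gamma_n>0$ with $\gamma_n=o(n^{-1/4})$, let $\lambda_n>0$, and let $\alpha_n,\beta_n\in[0,1]$ with $\sup_n\beta_n<1$. Consider (1.2) with $f=0$ and $\gamma_n^i=\gamma_n$ in either of the following situations:*

(a) *$\sup_n\alpha_n<1$, $N=1$, and $T$ is a linear nonexpansive mapping to be chosen;*

(b) *$N=2$ and $T=I$.*

*In each situation there is a problem on a separable Hilbert space, with maximal monotone operators and $0\in\Theta$, and a starting point for which $\{x_n\}$ does not converge weakly to a point of $\Theta$. If $\sum_n\gamma_n^2=\infty$, these can be chosen so that $\{x_n\}$ has no weak limit at all.*

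The iterates will follow a curve on the unit sphere, as in the counterexamples to strong convergence of Genel and Lindenstrauss (1975), Hundal (2004) and Bauschke and Tung (2026). Our curve returns infinitely often to one fixed unit vector, which also rules out weak convergence. The estimate in Step 4 is of the type used by Passty (1979).

*Proof* Since $f=0$, we have $w_n=z_n$. Put $b=1-\sup_n\beta_n>0$, so that $b\le\kappa_n\le1$.

Suppose first that $\sum_n\gamma_n^2<\infty$. On $\mathbb R^2$, let $A_1$ be the rotation by $\pi/2$, let $T=I$, and in (b) let $A_2=0$. Then $\Theta=\{0\}$ and
$$\|x_{n+1}\|^2=\frac{1+(1-\kappa_n)^2\gamma_n^2}{1+\gamma_n^2}\,\|x_n\|^2.$$
So $x_n\not\to0$ if $x_1\ne0$.

From now on assume that $\Sigma_n:=\sum_{m\le n}\gamma_m^2\to\infty$. Since $\gamma_n^2=o(n^{-1/2})$, we have $\Sigma_n=o(n^{1/2})$, and hence
$$\gamma_n^2\Sigma_n\to0.\tag{4.1}$$

*Step 1: the scales.* Let $\omega\in(0,1)$, to be fixed at the end, and put $\omega_k=2^{-k}\omega$. We construct speeds $s_k$, positions $\theta_k$, numbers $\varepsilon_k>0$ and finite intervals $W_k$ of integers. They determine
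$$s(t)=s_k\ \text{ on }I_k=[\theta_{k-1}+3,\theta_k+3),\qquad t_1=0,\qquad t_{n+1}=t_n+\kappa_n\gamma_ns(t_n).$$
Start with $s_0=1$ and $\theta_0=-3$. Suppose that the objects with index less than $k$ are known. Let $n_k$ be the first index with $t_{n_k}\ge\theta_{k-1}+3$, and put
$$\Lambda_k=1+\sum_{1\le j<k}\varepsilon_j^{-1}.$$
For every large $n\ge n_k$ there is an interval $W=\{n,\dots,n'\}$ with
$$\frac{\omega_k}{2\Lambda_k}\le\sum_{m\in W}\gamma_m^2\le\frac{\omega_k}{\Lambda_k}.$$
Put $\Gamma=\sum_{m\in W}\kappa_m\gamma_m$. Then $\Gamma\ge b\omega_k/(2\Lambda_k\max_W\gamma_m)$. For large $n$ we also have $\Sigma_{n'}\le2\Sigma_m$ for all $m\in W$. By (4.1), $\Sigma_{n'}/\Gamma^2\to0$ as $n\to\infty$.

Fix $n$ so large that $s_k:=10/\Gamma$ satisfies $s_k^2\Sigma_{n'}\le\omega_k^2$ and $s_k\le\omega_ks_{k-1}$. Set
$$W_k=W,\qquad\varepsilon_k=\frac{\omega_k}{|W_k|},\qquad\theta_k=t_{n_k}+s_k\sum_{m=n_k}^{n-1}\kappa_m\gamma_m+5.$$
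Then $\theta_k\ge\theta_{k-1}+8$ and $t_n=\theta_k-5$. Since $s_k\Gamma=10$, we have $n_{k+1}\le n'+1$. Hence every $m$ with $|t_m-\theta_k|<1$ belongs to $W_k$. The completed construction satisfies
$$\sum_{m:\,t_m\in I_k}s_k^2\gamma_m^2\le\omega_k^2,\qquad
\sum_{m\in W_k}\big(\Lambda_k\gamma_m^2+s_{k+1}\gamma_m+\varepsilon_k\big)\le\Big(2+\frac{10}b\Big)\omega_k.\tag{4.2}$$

*Step 2: the curve.* Let $H=L^2(\mathbb R)\oplus\mathbb Rp$, where $p$ is a unit vector. Fix a smooth even function $\varphi\ge0$ of $L^2$-norm one, supported in $[-1/2,1/2]$ and nonincreasing on $[0,\infty)$. Put
$$h(t)=\varphi(\cdot-t),\qquad\chi(t)=\langle h(t),h(0)\rangle.$$
The function $\chi$ is smooth and even, $\chi(0)=1$, and $\chi(t)=0$ for $|t|\ge1$. It is nonincreasing on $[0,\infty)$, as one sees by writing $\varphi$ as a mixture of indicators of symmetric intervals. The operator $Gu=-u'$ is skew-symmetric on $C_c^\infty(\mathbb R)$, and $h'(t)=Gh(t)$.

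The vectors $u_k=h(\theta_k)$ and $e_k=Gu_k$, $k\ge1$, are mutually orthogonal. Let $P$ be the orthogonal projection of $L^2(\mathbb R)$ onto $\{u_k:k\ge1\}^\perp$. Define
$$g(t)=\sum_{k\ge1}\chi(t-\theta_k),\qquad\xi(t)=Ph(t)+g(t)p,\qquad\psi(t)=PGPh(t),$$
$$S_kx=\langle x,e_k\rangle p-\langle x,p\rangle e_k .$$
Then $\|\xi(t)\|=1$, and $\xi'$ and $\xi''$ are bounded by constants depending only on $\varphi$.

If $|t-\theta_k|<1$, then $Ph(t)=h(t)-g(t)u_k$. It follows that $\psi(t)=Ph'(t)-g(t)e_k$ and $g'(t)=-\langle\xi(t),e_k\rangle$. Thus
$$\xi'(t)=\psi(t)-S_k\xi(t),\qquad S_j\xi(t)=-g(t)e_j\quad(j\ne k).\tag{4.3}$$
If $|t-\theta_k|\ge1$ for all $k\ge1$, then $\xi(t)=h(t)$, $\xi'(t)=\psi(t)$, and $S_j\xi(t)=0$ for all $j$.

*Step 3: the operators.* We claim that the set
$$\{(\xi(t),-s(t)\psi(t)):t\ge0\}\cup\{(0,0)\}$$
is monotone. The expression $\langle\psi(t),\xi(t')\rangle=\langle GPh(t),Ph(t')\rangle$ is antisymmetric in $t,t'$. In particular $\langle\psi(t),\xi(t)\rangle=0$, which settles the comparison with $(0,0)$. For $t<t'$,
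$$\langle s(t')\psi(t')-s(t)\psi(t),\,\xi(t)-\xi(t')\rangle=(s(t)-s(t'))\,\langle GPh(t),Ph(t')\rangle .$$
The first factor is nonnegative, and it vanishes if $t$ and $t'$ lie in the same $I_k$. Suppose that they do not. If one of them is at distance less than $1$ from some $\theta_k$, then the other is at distance at least $3$ from $\theta_k$. In that case $Ph(t)$ and $Ph(t')$ have disjoint supports, and the second factor is zero. Otherwise the second factor equals $\langle h'(t),h(t')\rangle=-\chi'(t'-t)\ge0$. This proves the claim.

Let $B$ be a maximal monotone extension of this set, and define
$$A=B+\sum_{k\ge1}s_kS_k,\qquad Dx=\sum_{k\ge1}\varepsilon_k\langle x,e_k\rangle e_k,\qquad U=(I+D)^{-1}.$$
The operator $\sum_ks_kS_k$ is bounded and skew, so $A$ is maximal monotone, and $0\in A0$. The operator $D$ is bounded, self-adjoint and positive semidefinite, so $U$ is linear and nonexpansive.

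In situation (a), take $X=H$, $A_1=A$ and $T=U$.

In situation (b), take $X=H\oplus H$. Let $A_1$ be the normal cone operator of the graph of $D^{1/2}$. Let $A_2(x,0)=Ax\times H$, with $A_2$ empty outside $H\oplus\{0\}$. Both are maximal monotone, and
$$J^{A_1}_\gamma(x,0)=(Ux,D^{1/2}Ux),\qquad J_\gamma^{A_2}(x,x')=(J^A_\gamma x,0).$$
On $H\oplus\{0\}$, which we identify with $H$, the iteration becomes
$$x_{n+1}=(1-\kappa_n)x_n+\kappa_nJ^A_{\gamma_n}Ux_n.$$

In both situations $0\in\Theta$. We start at $x_1=\xi(0)$, so all points produced by the iteration lie in the unit ball.

*Step 4: the iterates follow the curve.* Below, the constants $a,C>0$ depend only on $\varphi$, on $b$ and, in (a), on $\sup_n\alpha_n$. Fix $n$, and write $\xi,\xi',s,\gamma,\kappa$ for $\xi(t_n),\xi'(t_n),s(t_n),\gamma_n,\kappa_n$. By Step 2, $A\xi$ contains
$$\eta=-s\xi'+\zeta,\qquad
\zeta=\begin{cases}-g(t_n)\sum_{j\ne k}s_je_j,&\text{if }|t_n-\theta_k|<1\text{ for some }k,\\0,&\text{otherwise.}\end{cases}$$
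Put $Q(x)=\langle Dx,x\rangle=\sum_j\varepsilon_j\langle x,e_j\rangle^2$. For $\|x\|\le1$, the monotonicity of $A$ and the identity $x-Ux=DUx$ give
$$\|J^A_\gamma x-\xi\|^2\le\|x-\xi\|^2-\|x-J^A_\gamma x\|^2-2\gamma\langle\eta,J^A_\gamma x-\xi\rangle,$$
$$\|Ux-\xi\|^2\le\|x-\xi\|^2-\|x-Ux\|^2-2Q(Ux-\xi)+4\|D\xi\|.$$

In (a), put $y=Uz_n$ and $R=\|x_n-z_n\|+\|z_n-y\|+\|v_n-Uv_n\|$. In (b), put $y=Ux_n$ and $R=\|x_n-y\|+\|y-z_n\|$. In both situations $y$, $z_n$ and $x_{n+1}$ lie within distance $R$ of $x_n$. The last two inequalities and the convexity of $\|\cdot\|^2$ yield
$$\|x_{n+1}-\xi\|^2\le\|x_n-\xi\|^2-2\kappa\gamma\langle\eta,z_n-\xi\rangle-aR^2-aQ(y-\xi)+8\|D\xi\|.\tag{4.4}$$
By Taylor's formula,
$$\|x_{n+1}-\xi(t_{n+1})\|^2\le\|x_{n+1}-\xi\|^2-2\kappa\gamma s\langle\xi',x_{n+1}-\xi\rangle+C\gamma^2s^2.\tag{4.5}$$
The inner product terms in (4.4) and (4.5) add up to
$$2\kappa\gamma s\langle\xi',z_n-x_{n+1}\rangle-2\kappa\gamma\langle\zeta,z_n-y\rangle-2\kappa\gamma\langle\zeta,y-\xi\rangle .$$
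The sum of the first two is at most $C\gamma(s+\|\zeta\|)R\le aR^2+C\gamma^2(s^2+\|\zeta\|^2)$. Therefore $V_n=\|x_n-\xi(t_n)\|^2$ satisfies
$$V_{n+1}-V_n\le2\gamma|\langle\zeta,y-\xi\rangle|-aQ(y-\xi)+8\|D\xi\|+C\gamma^2(s^2+\|\zeta\|^2).\tag{4.6}$$

If $|t_n-\theta_k|\ge1$ for all $k$, then $\zeta=0$ and $D\xi=0$. Hence
$$V_{n+1}-V_n\le C\gamma_n^2s(t_n)^2.$$

If $|t_n-\theta_k|<1$, then $n\in W_k$, $\|\zeta\|\le C$ and $\|D\xi\|\le C\varepsilon_k$. Since $s_j\le1$ and $\sum_{j>k}s_j\le2s_{k+1}$,
$$2\gamma|\langle\zeta,y-\xi\rangle|\le2\gamma\sum_{j<k}|\langle e_j,y-\xi\rangle|+C\gamma s_{k+1}\le aQ(y-\xi)+\frac{\Lambda_k\gamma^2}a+C\gamma s_{k+1}.$$
In this case (4.6) gives
$$V_{n+1}-V_n\le C(\Lambda_k\gamma_n^2+s_{k+1}\gamma_n+\varepsilon_k).$$

As $V_1=0$, it follows from (4.2) that $V_n\le C\omega$ for all $n$, with $C$ independent of $\omega$. Choose $\omega$ so that $C\omega\le1/16$. Then
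$$|\langle x_n,p\rangle-g(t_n)|\le1/4\quad\text{for all }n.$$
We have $t_n\to\infty$, and $t_{n+1}-t_n\to0$ by (4.2). Hence $\limsup_ng(t_n)=1$ and $\liminf_ng(t_n)=0$. Thus $\langle x_n,p\rangle$ does not converge. □

**Corollary 4.3** *Let $\gamma_n^i=n^{-p_i}$ with $p_1,\dots,p_N\in\mathbb R$.*

(i) *Let $\alpha_n=1/(n+1)$ and $\beta_n=\beta\in(0,1)$. The iteration (1.2) $\Delta$-converges to a point of $\Theta$ for all data satisfying (H) if and only if $\max_ip_i\le1/4$.*

(ii) *Let $N\ge2$ and $p_1=\dots=p_N=p$. The iteration (3.7) $\Delta$-converges to a common zero, for all Hadamard spaces, starting points and monotone operators with the range condition and a common zero, if and only if $p\le1/4$.*

*Proof* If $\max_ip_i\le1/4$, then $\mu_n^4\ge1/n$ and $\delta_n=O(1/n)$, so Theorems 3.4 and 3.7 apply. Otherwise use Theorem 4.2(a) for (i), at an index with $p_i>1/4$, and Theorem 4.2(b) with $\alpha_n=\beta_n=0$ for (ii). The remaining operators are taken to be zero. □

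**Remark 4.4** For $0<s<4$, the choice $p_i=1/s$ in Corollary 4.3(i) satisfies $\alpha_n+\delta_n=O(\mu_n^s)$. Hence Theorem 3.4 is false with any smaller positive exponent in (D1). This concerns (D1) as a whole. We do not claim that its restrictions on $\alpha_n$ and on $\delta_n$ are separately necessary, or that the exponents in Theorem 3.6 and Corollary 3.8 are optimal.
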